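# Wiehagen's Thesis on Arbitrary Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gold's enumeration learner fixes an order on its hypotheses and always conjectures the first one that agrees with the data. Wiehagen's Thesis says that all learning can be done enumeratively. We prove the thesis for Gold's unmodified rule and the criterion of prediction with finitely many mistakes. The domain, the set of values and the order of the data are arbitrary, and an enumeration is any linearly ordered set of hypotheses. Learners need not be computable, and we work in ZFC.

We also determine exactly which orders are needed. A family of linear orders, closed under isomorphism and suborders, suffices for all learnable classes if and only if it contains every countable union of reversed well-orders. Well-orders fail already for a class of real-valued functions that can be learned with two mistakes. For one Borel class, every successful enumeration contains a copy of the rationals and yields a non-measurable learner. Finally, for analytically parametrized classes, we show that one kind of binary tree is the only obstacle to learning by enumeration.

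**Keywords and phrases** Inductive Inference, Wiehagen's Thesis, Enumeration Learning, Online Learning, Linear Orders

## 1 Introduction

Suppose that a learner is shown values of an unknown function $g$, one at a time, and has to predict each value before it is revealed. It might see $g(2)=4$ and $g(-1)=1$ and then be asked for $g(\pi)$. The learner is successful on $g$ if it errs only finitely often, whichever sequence of arguments is presented. A class of functions is *learnable* if one learner is successful on all of its members.

A basic method for such tasks is Gold's *identification by enumeration* [9]: order the hypotheses once and for all, and always use the first one that fits the data. For example, the real polynomials in one variable are learned by any well-order that respects degree. The method is a formal version of Occam's razor, with the order saying which hypotheses count as simpler.

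How much of learning this method captures is one of the oldest questions of the field. Bārzdiņš and Freivalds [2] showed that it captures next-value prediction by total computable learners, while Blum and Blum [3] gave identifiable classes that lie in no computable list of total functions. Wiehagen [18] proposed the thesis that every learnable class can nevertheless be learned enumeratively in a suitable hypothesis space.

Kötzing [12] formalized this thesis and proved it for a wide range of criteria. His learners receive a computable function on $\mathbb N$ in the order of its arguments. They discard hypotheses by means of a *refutation predicate*, which may simulate an arbitrary learner and may reject hypotheses that the data do not contradict.

We study the thesis in a form that leaves no room for such a predicate.

> For every learnable class there is a linear order on a set of hypotheses such that the class is learned by always conjecturing the first hypothesis that agrees with the data.

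Without computability requirements, this is easy when there are only countably many arguments and values, and an ordinary list suffices. On domains such as $\mathbb R$, learnable classes can be uncountable, and it is not clear what should replace the list.

The natural candidate is a well-order. Theorem 5 shows that it fails: there is a class, learnable with two mistakes, on which every well-order can be made to err infinitely often. Nevertheless the displayed statement is true. Theorem 6 converts any learner into one enumeration that learns everything the learner does. The order it produces is *layered*, by which we mean that it is a countable union of reversed well-orders.

Our main result, Theorem 14, says that this notion is exact:

> A family of linear orders that is closed under isomorphism and suborders suffices for learning all learnable classes by enumeration if and only if it contains all layered orders.

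Thus dense orders and all reversed ordinals are indispensable, already for $\{0,1\}$-valued functions, whereas no enumeration ever needs to contain an uncountable ordinal.

Two further results complete the picture. Theorem 10 characterizes the classes that can be learned by enumeration, among the analytically parametrized ones, by a forbidden tree. Theorem 15 gives a Borel class with a Borel learner for which every successful enumeration contains a copy of $\mathbb Q$ and has a non-measurable learner. So the non-constructive step in Theorem 6 cannot be avoided.

Our criterion belongs to a line of work in online learning. For binary classes, Littlestone [13] characterized learning with a uniform mistake bound, and Lu [14] learning with a bound that depends on the target. Bousquet et al. [4] treated finitely many mistakes against an adversary who only has to keep each finite part of the data realizable.

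The closest earlier result is due to Lu [15], who characterized our criterion for binary classes by means of an ordered state that decreases with every mistake. The idea of turning a successful learner into an order is therefore not new. What Theorem 6 provides is an order on the hypotheses themselves, with Gold's rule as the entire learner, for any set of values. Its proof combines three known devices: the record of mistakes along a fixed order of the domain [8], the patching of conjectures [12, 18], and the Kleene–Brouwer order [11]. Fixed orders on finite hypothesis spaces also underlie order compression schemes [7]. For identification from positive data, Baltag, Gierasimczuk and Smets [1] showed that plausibility orders cannot always be well-founded.

Our results concern finiteness of the number of mistakes; we do not claim that enumeration preserves numerical mistake bounds. We leave open which individual classes can be learned along a well-order.

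## 2 Mathematical Preliminaries

We work in ZFC and follow [10] and [11] for set theory and descriptive set theory. We use Fodor's lemma in the following form. If $\kappa>\omega_1$ is regular and $\gamma_\delta<\delta$ is given for every $\delta<\kappa$ of cofinality $\omega_1$, then $\gamma_\delta$ is constant on an unbounded set of such $\delta$. A nonempty subset of a Polish space is *analytic* iff it is a continuous image of $\mathbb N^{\mathbb N}$.

A linear order is a *reversed well-order* iff it has no infinite strictly ascending sequence. It is *layered* iff it is the union of countably many subsets, each of which is a reversed well-order. The subsets may interleave arbitrarily. Every countable linear order is layered, and $\omega_1$ is not.

### 2.1 Learning Criteria

Let $X$ and $Y$ be nonempty sets of *arguments* and *values*. An *example* is a pair $(x,y)\in X\times Y$. We identify a partial function from $X$ to $Y$ with its set of examples and also call it a *sample*. A *hypothesis* is a total function $f\colon X\to Y$. It *agrees* with a sample $S$ iff $S\subseteq f$. A *learner* is any map $h$ from finite sequences of examples to hypotheses.

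▶ **Definition 1.** On a sequence of examples $z_n=(x_n,y_n)$, a learner $h$ makes a *mistake* at step $n$ iff $h(z_0,\dots,z_{n-1})(x_n)\ne y_n$. It *learns* a partial function $g$ iff it makes only finitely many mistakes on every infinite sequence of examples from $g$. A class $\mathcal S$ of partial functions is *learnable* iff some learner learns all its members.

Allowing partial functions makes the positive results more general. All our counterexamples consist of total functions.

We write $\mathcal S_{x,y}=\{g\in\mathcal S\mid g(x)=y\}$. Classes with at most one member are learnable, and so are subclasses of learnable classes. We need two more closure properties.

▶ **Lemma 2.**
1. *A countable union of learnable classes is learnable.*
2. *If there is a hypothesis $f$ such that $\mathcal S_{x,y}$ is learnable whenever $y\ne f(x)$, then $\mathcal S$ is learnable.*

**Proof.** (1) Let $h_i$ learn the $i$th class, and let $i_0,i_1,\dots$ list every index infinitely often. After exactly $k$ mistakes, the new learner follows $h_{i_k}$. It feeds $h_{i_k}$ only the examples on which it erred while following $h_{i_k}$. Suppose that it makes infinitely many mistakes on a member $g$ of the $i$th class. Those made while following $h_i$ form an infinite sequence from $g$ on which $h_i$ errs at every step, a contradiction.

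(2) Conjecture $f$ until the first mistake $(x,y)$, and then run a learner for $\mathcal S_{x,y}$ on the remaining examples. ◀

## 3 Learning by Enumeration

In this section we define enumeration learners and show that well-orders are too weak.

▶ **Definition 3.** An *enumeration* is a set $H$ of hypotheses together with a linear order $\prec$ on $H$. For a sample $S$, let $\mu(S)$ be the $\prec$-least member of $H$ that agrees with $S$, if there is one. The *enumeration learner* conjectures $\mu(S)$, where $S$ is the set of examples seen so far.

The enumeration *learns* $g$ iff $\mu(S)$ exists for every finite $S\subseteq g$ and the enumeration learner learns $g$. It learns a class iff it learns every member.

Since $H$ is a set of functions, every enumeration is semantically 1-1 in the sense of [12]. Clearly $S\subseteq S'$ implies $\mu(S)\preceq\mu(S')$ whenever both exist.

▶ **Remark.** If $h$ learns $g$, then some conjecture of $h$ agrees with $g$, as otherwise we could present counterexamples forever. So if $X$ and $Y$ are countable, any list of the conjectures of $h$ learns everything that $h$ learns.

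The next lemma lets us work with infinite samples.

▶ **Lemma 4.** *Suppose that an enumeration learns $g$.*
1. *For every $S\subseteq g$, the hypothesis $\mu(S)$ exists and equals $\mu(D)$ for some finite $D\subseteq S$.*
2. *If $S_0\subseteq S_1\subseteq\dots\subseteq g$, then $\mu(S_n)$ is eventually constant.*

**Proof.** Present examples from $S$ that contradict the current conjecture, for as long as there are any. This stops after a finite set $D\subseteq S$ has been presented. Then $\mu(D)$ agrees with $S$, so $\mu(D)=\mu(S)$.

For (2), do this with $S_0$, continue the same run with $S_1$, and so on. At the end of phase $n$ the conjecture is $\mu(S_n)$. Each change of this value costs at least one mistake, and all examples come from $g$. ◀

A class of total functions that is learnable with at most one mistake is learned by a well-order: put the learner's initial conjecture first and the other members of the class after it. With two mistakes this is no longer true. The construction below uses step functions in the supremum metric, as in work on uniform covers of metric spaces [16], and values that reveal the target, as in [6].

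▶ **Theorem 5.** *There is a class of total functions, with $X,Y\subseteq\mathbb R$, that can be learned with at most two mistakes but is not learned by any well-ordered enumeration.*

**Proof.** Let $T$ be the set of strictly increasing $5$-tuples of countable ordinals. For $\xi\in T$ and $t<\omega_1$, let $\phi_\xi(t)=|\{i\mid\xi_i\le t\}|$. Define a metric on $T$ by
$$d(\xi,\eta)=\max_t|\phi_\xi(t)-\phi_\eta(t)|.$$
Let $X=\{(\xi,\eta)\in T^2\mid \xi_5<\eta_1\}$ and $Y=\{0,1\}\cup T$. Both have size $\aleph_1$, so they can be identified with sets of reals. Every $(\xi,\eta)\in X$ has $d(\xi,\eta)=5$. The class consists of the functions $g_\zeta$, for $\zeta\in T$, given by
$$
g_\zeta(\xi,\eta)=\begin{cases}0,&\text{if }d(\zeta,\xi)\le1;\\ 1,&\text{if }d(\zeta,\eta)\le 1;\\ \zeta,&\text{otherwise.}\end{cases}
$$

The first example either reveals $\zeta$ or provides a tuple $\xi^*$ with $d(\zeta,\xi^*)\le1$. In the second case, predict $0$ on $(\xi,\eta)$ if $d(\xi^*,\xi)\le2$, and $1$ otherwise. By the triangle inequality, this is wrong only when the true value is $\zeta$, and then the target is known. So two mistakes suffice.

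Suppose that a well-ordered enumeration learns the class. For a strictly increasing tuple $a=(\gamma_1,\delta_1,\dots,\gamma_5,\delta_5)$ of countable ordinals, let
$$B(a)=\{\xi\in T\mid \forall i:\gamma_i\le\xi_i\le\delta_i\}.$$
The five intervals are disjoint, so $B(a)$ has diameter at most $1$. Let $S(a)$ be the sample that gives $(\xi,\eta)\in X$ the value $0$ if $\xi\in B(a)$ and the value $1$ if $\eta\in B(a)$. Then $S(a)\subseteq g_\zeta$ for $\zeta=(\gamma_1,\dots,\gamma_5)$. By Lemma 4, $F(a)=\mu(S(a))$ exists and has the following properties when all coordinates but one are fixed.

- It is non-increasing in each $\gamma$-coordinate.
- It is non-decreasing in each $\delta$-coordinate, and it is not strictly increasing along any infinite ascending sequence of values of that coordinate.

Put $F_{10}=F$. For $j=9,\dots,0$ we define a function $F_j$ on increasing $j$-tuples with the same two properties. For fixed $b$, the map $t\mapsto F_{j+1}(b,t)$ is monotone. It has no strictly monotone infinite subsequence, by well-foundedness or by the second property. So it is constant for all large $t<\omega_1$, and we let $F_j(b)$ be this value. For any countably many tuples $b$, a single $t$ is large enough for all of them. Hence $F_j$ inherits both properties.

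Let $f$ be the only value of $F_0$. By choosing ten sufficiently large coordinates one after another, we find tuples $a$ with $F(a)=f$ above any given countable ordinal. Take two such tuples $a$ and $a'$, with $a$ entirely below $a'$, and take $\xi\in B(a)$ and $\eta\in B(a')$. Agreement with $S(a)$ gives $f(\xi,\eta)=0$, while agreement with $S(a')$ gives $f(\xi,\eta)=1$. This is a contradiction. ◀

## 4 The Power of Enumeration Learning

We now prove that Gold's rule is as powerful as any learner, once other orders are admitted. We then describe the classes it learns.

▶ **Theorem 6.** *For every learner $h$ there is a layered enumeration that learns every partial function learned by $h$. In this enumeration, $\mu(S)$ exists for every finite sample $S$.*

**Proof.** Well-order $X$ and $Y$, and order the examples lexicographically, first by argument and then by value.

A *transcript* is a finite, possibly empty, sequence of examples with strictly increasing arguments on which $h$ makes a mistake at every step. For a transcript $\sigma$, let $\sigma_{<x}$ be its initial segment of examples with argument below $x$. Define a hypothesis $e_\sigma$ by
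$$
e_\sigma(x)=\begin{cases}y,&\text{if }(x,y)\text{ occurs in }\sigma;\\ h(\sigma_{<x})(x),&\text{if }x\text{ is not an argument of }\sigma.\end{cases}
$$
Let $\sigma\prec\tau$ iff $\sigma$ is a proper initial segment of $\tau$, or $\sigma$ has the *larger* example at the first position where both are defined and differ. This is a linear order on transcripts, the reverse of the Kleene–Brouwer order.

*Claim. If $\sigma\prec\tau$, then $e_\sigma$ contradicts an example that occurs in $\tau$.*

Let $\rho$ be the longest common initial segment of $\sigma$ and $\tau$, and let $(x,y)$ be the next example of $\tau$. If $\sigma$ continues with argument $x$, then it does so with a value other than $y$, and $e_\sigma(x)\neq y$. Otherwise $\sigma$ ends after $\rho$ or continues with an argument above $x$. Then $e_\sigma(x)=h(\rho)(x)$, which differs from $y$ because $\tau$ is a transcript. This proves the claim.

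Since $e_\tau$ agrees with all examples of $\tau$, the claim shows that $\sigma\mapsto e_\sigma$ is injective. Let $H$ be the set of all $e_\sigma$, ordered like the transcripts. The transcripts of any fixed length form a reversed well-order, so $H$ is layered.

Let $S$ be a finite sample. Starting from the empty sequence, go through $S$ in increasing order, and append an example whenever $h$, applied to the current sequence, mispredicts it. The result is a transcript $\tau$ whose examples lie in $S$, and $e_\tau$ agrees with $S$ by construction. By the claim, no earlier hypothesis agrees with $S$. Hence $\mu(S)=e_\tau$.

Now suppose that the enumeration learner makes infinitely many mistakes on a sequence from $g$. Each mistake moves its conjecture strictly up. We obtain transcripts $\tau_0\prec\tau_1\prec\cdots$ whose examples lie in $g$.

All of these transcripts except possibly the first are nonempty. Their first examples form a non-increasing sequence in a well-order, so they are eventually constant. From that point on, at most one of the transcripts has length one, and the second examples are eventually constant for the same reason. Continuing in this way, we obtain an infinite sequence from $g$ whose finite initial segments are all initial segments of some $\tau_n$. On this sequence $h$ errs at every step, so $h$ does not learn $g$. ◀

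▶ **Remark.** The proof also applies when predictions are sets, taken from a fixed family of subsets of $Y$ that includes all singletons, and a prediction is right iff it contains the true value. One puts $e_\sigma(x)=\{y\}$ in the first case of the definition. This covers prediction by lists of bounded size and by real intervals of bounded length.

An enumeration learner always agrees with the data, changes its conjecture only after a mistake, and never returns to an abandoned function. It also depends only on the set of examples seen. This gives a counterpart of the normal forms in [12].

▶ **Corollary 7.** *Every learnable class is learned by a learner that is at once consistent, conservative, strongly decisive and set-driven.*

The order type can also express a stronger kind of learnability. Let $\mathcal S^{\mathrm{fin}}$ be the class of partial functions each of whose finite subsets lies in a member of $\mathcal S$. Learning $\mathcal S^{\mathrm{fin}}$ is the online problem studied in [4].

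▶ **Corollary 8.** *A class $\mathcal S$ is learned by an enumeration that is a reversed well-order iff $\mathcal S^{\mathrm{fin}}$ is learnable.*

**Proof.** If such an enumeration learns $\mathcal S$, then $\mu$ exists on all finite subsets of members of $\mathcal S^{\mathrm{fin}}$. Every mistake moves the conjecture up, which can happen only finitely often.

Conversely, let $h$ learn $\mathcal S^{\mathrm{fin}}$. In the proof of Theorem 6, keep only the transcripts that lie in some member of $\mathcal S$. This does not change $\mu$ on finite subsets of members of $\mathcal S$. An infinite ascending sequence of the remaining transcripts would give, as before, a member of $\mathcal S^{\mathrm{fin}}$ that $h$ does not learn. ◀

Under a mild regularity assumption, the classes covered by Theorem 6 have a combinatorial description.

▶ **Definition 9.** A class $\mathcal S=\{g_\theta\mid\theta\in\Theta\}$ of total functions is *analytically parametrized* iff $\Theta$ is a Polish space and every set $A_{x,y}=\{\theta\mid g_\theta(x)=y\}$ is analytic or empty.

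A *fully realized tree* for $\mathcal S$ consists of an argument $x_s$ and two values $y_{s0}\ne y_{s1}$ for each finite binary string $s$, subject to the following condition. For every infinite binary sequence $b$, a single $g\in\mathcal S$ satisfies $g(x_{b[n]})=y_{b[n+1]}$ for all $n$, where $b[n]$ is the initial segment of $b$ of length $n$.

The infinite Littlestone trees of [4] only require the finite paths to be realized. Trees with realized branches were considered as an obstacle to learning in [14]. We show that they are the only obstacle, by adapting the classical proof of the perfect set theorem for analytic sets [11].

▶ **Theorem 10.** *For an analytically parametrized class $\mathcal S$, the following are equivalent.*
1. *$\mathcal S$ is learned by an enumeration.*
2. *$\mathcal S$ is learnable.*
3. *$\mathcal S$ has no fully realized tree.*
4. *$\mathcal S$ belongs to the least family of classes that contains the empty class and is closed under the two operations of Lemma 2.*

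**Proof.** Theorem 6 gives the equivalence of (1) and (2), and Lemma 2 shows that (4) implies (2). Given a fully realized tree and a learner, descend the tree, always presenting a value that the learner does not predict. The resulting branch lies in a member of $\mathcal S$. Thus (2) implies (3).

Suppose that (4) fails. Call $B\subseteq\Theta$ *large* iff $\{g_\theta\mid\theta\in B\}$ is not in the family. Then $\Theta$ is large, large sets are nonempty, and a large countable union has a large member.

For every large $B$ there are $x$ and $y\ne y'$ such that $B\cap A_{x,y}$ and $B\cap A_{x,y'}$ are both large. Otherwise, let $f(x)$ be the only value with a large part, or any value if there is none. The second operation of Lemma 2 then shows that $B$ is not large.

For a finite string $t$ over $\mathbb N$, let $N_t\subseteq\mathbb N^{\mathbb N}$ be the set of its infinite extensions. To each binary string $s$ of length $n$ we attach continuous maps $p_1,\dots,p_n\colon\mathbb N^{\mathbb N}\to\Theta$ and strings $t_1,\dots,t_n$ such that
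$$B_s=p_1(N_{t_1})\cap\dots\cap p_n(N_{t_n})$$
is large. For the empty string, $B_s=\Theta$.

Given $B_s$, choose $x_s$ and $y_{s0}\ne y_{s1}$ with both parts large. For the child $si$, add a continuous map $p_{n+1}$ with range $A_{x_s,y_{si}}$ and an empty string $t_{n+1}$. The new intersection is large. It is the union of the countably many sets obtained by extending each of $t_1,\dots,t_{n+1}$ by one digit. Let $B_{si}$ be a large one of these.

Fix a branch $b$ and choose $\theta_n\in B_{b[n]}$ for each $n$. Along the branch, each string $t_j$ grows to some $a_j\in\mathbb N^{\mathbb N}$. By continuity, $\theta_n$ converges to $p_j(a_j)$ for every $j$. The limit $\theta$ therefore lies in the range of every $p_j$, which means that $g_\theta$ realizes $b$. So (3) fails. ◀

## 5 The Shape of Enumerations

In this section we show that the orders of Theorem 6 cannot be simplified. All classes used here describe one kind of task: locating an unknown point from answers to membership questions.

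▶ **Definition 11.** Let $\Omega=\mathbb N\times Z$ for a nonempty set $Z$, and let $\mathcal A$ be a $\sigma$-algebra on $\Omega$ that contains all singletons and all *columns* $\{n\}\times Z$. Let $X$ be a set of names for the members of $\mathcal A$, so that each $x$ names one set $U_x\in\mathcal A$ and every member has a name. For $\alpha\in\Omega$, let $g_\alpha(x)=1$ if $\alpha\in U_x$, and $g_\alpha(x)=0$ otherwise. We put $\mathcal S(\mathcal A)=\{g_\alpha\mid\alpha\in\Omega\}$.

Suppose that $(H,\prec)$ learns $\mathcal S(\mathcal A)$. For nonempty $V\in\mathcal A$, let
$$\Phi(V)=\mu\Big(\bigcap_{\alpha\in V}g_\alpha\Big)$$
be the first hypothesis that agrees with the examples common to all points of $V$. It exists by Lemma 4 and has three properties.

- **(P1)** If $V\supseteq V'$, then $\Phi(V)\preceq\Phi(V')$.
- **(P2)** If $V\cap V'=\emptyset$, then $\Phi(V)\ne\Phi(V')$.
- **(P3)** If $V_0\supseteq V_1\supseteq\cdots$ have a common point, then $\Phi(V_n)$ is eventually constant.

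Property (P1) is the monotonicity of $\mu$, and (P3) is Lemma 4(2). For (P2), the two hypotheses differ at any name of $V$. Colorings of the subsets of a finite set that satisfy (P2) were studied in [5].

Fix a family of *big* sets in $\mathcal A$ that contains all columns, excludes $\emptyset$, and is closed under supersets in $\mathcal A$. Adjoin a greatest element $\infty$ to $H$. For $l\in H$ and $u\in H\cup\{\infty\}$, call the interval $[l,u]$ *rich* iff there are pairwise disjoint big sets $V_0,V_1,\dots$ with
$$l\preceq\Phi\Big(\bigcup_iV_i\Big)\qquad\text{and}\qquad \Phi(V_i)\preceq u\ \text{ for all } i.$$
The columns show that $[\Phi(\Omega),\infty]$ is rich.

Given such witnesses, the letters $I$ and $J$ always denote infinite subsets of $\mathbb N\setminus\{0\}$, and $V_I=\bigcup_{i\in I}V_i$. By (P1), for every $W\subseteq V_0$ in $\mathcal A$,
$$\Phi(W\cup V_I)\in[l,u].\tag{$*$}$$

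For the main construction, let $\kappa>2^{\aleph_0}$ be a regular cardinal and let $Z=\kappa$. Let $\mathcal A_\kappa$ be the $\sigma$-algebra generated by the sets $\{n\}\times[0,\delta)$ for $n\in\mathbb N$ and $\delta\le\kappa$, with each set serving as its own name. A set is big iff it contains some $\{n\}\times[\gamma,\kappa)$ with $\gamma<\kappa$.

▶ **Lemma 12.** *The class $\mathcal S(\mathcal A_\kappa)$ is learnable. In any enumeration that learns it, every rich interval contains rich intervals $R_\xi$, for $\xi<\kappa$, such that $R_\eta$ lies entirely below $R_\xi$ whenever $\xi<\eta$.*

**Proof.** For learnability it suffices, by Lemma 2(1), to treat one column $n$. We show by induction on $\delta\le\kappa$ that $\{g_{(n,\beta)}\mid\beta<\delta\}$ is learnable. The case $\delta=0$ is trivial, and successors and limits of countable cofinality follow from Lemma 2(1).

Let $\delta$ have uncountable cofinality. Every member of $\mathcal A_\kappa$ contains or is disjoint from some tail $\{n\}\times[\gamma,\delta)$ with $\gamma<\delta$, because the sets with this property form a $\sigma$-algebra containing the generators. Let $f$ answer $1$ exactly on the sets that contain such a tail. An example that contradicts $f$ confines $\beta$ below some $\gamma<\delta$. So Lemma 2(2) applies.

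Now let $[l,u]$ be rich, with witnesses $V_i$. The set $V_0$ contains a tail of a column. This tail has order type $\kappa$, and we identify it with $\kappa$. For $\gamma<\delta<\kappa$, put
$$F(\gamma,\delta,I)=\Phi\big([\gamma,\delta)\cup V_I\big).$$
By $(*)$, all these values lie in $[l,u]$.

Let $\delta<\kappa$ have cofinality $\omega_1$. We claim that there are $\gamma_\delta<\delta$, a set $I_\delta$ and a hypothesis $m(\delta)$ such that
$$F(\gamma,\delta,I)=m(\delta)\qquad\text{whenever }\gamma_\delta\le\gamma<\delta\text{ and }I\subseteq I_\delta.$$
Otherwise we could choose $\gamma_0\le\gamma_1\le\dots<\delta$ and $I_0\supseteq I_1\supseteq\cdots$ such that $F(\gamma_n,\delta,I_n)$ changes at every step. Since $\sup_n\gamma_n<\delta$, the corresponding sets have a common point, contradicting (P3).

By Fodor's lemma, and because $\kappa$ is regular and exceeds $2^{\aleph_0}$, there is an unbounded set $E\subseteq\kappa$ of such $\delta$ on which $(\gamma_\delta,I_\delta)$ has a constant value $(\gamma,I)$.

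The function $m$ is strictly decreasing on $E$. Indeed, for $\delta<\delta'$ in $E$, property (P1) gives
$$m(\delta')=F(\gamma,\delta',I)\preceq F(\gamma,\delta,I)=m(\delta).$$
For disjoint $J,J'\subseteq I$ we also have $m(\delta)=F(\gamma,\delta,J)$ and $m(\delta')=F(\delta,\delta',J')$. These values differ by (P2).

Take any $\delta_0<\delta_1<\dots<\delta_\omega$ in $E$ and pairwise disjoint $J_0,J_1,\ldots\subseteq I$. The sets
$$V_i'=[\delta_i,\delta_{i+1})\cup V_{J_i}\qquad(i\in\mathbb N)$$
are big and pairwise disjoint, and $\Phi(V'_i)=m(\delta_{i+1})\preceq m(\delta_1)$. Their union lies in $[\gamma,\delta_\omega)\cup V_I$, so its $\Phi$-value is at least $m(\delta_\omega)$. Hence $[m(\delta_\omega),m(\delta_1)]$ is a rich subinterval of $[l,u]$.

Finally, list $E$ in increasing order as $(\varepsilon_\nu)_{\nu<\kappa}$ and let
$$R_\xi=\big[\,m(\varepsilon_{\omega\cdot(\xi+1)}),\ m(\varepsilon_{\omega\cdot\xi+1})\,\big].$$
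These intervals are rich by the previous paragraph. They descend as required because $m$ is strictly decreasing. ◀

▶ **Theorem 13.** *For every layered order $\Lambda$ there is a learnable class of total $\{0,1\}$-valued functions such that $\Lambda$ embeds into every enumeration that learns the class.*

**Proof.** Let $\kappa$ be regular and larger than both $|\Lambda|$ and $2^{\aleph_0}$, and let $(H,\prec)$ learn $\mathcal S(\mathcal A_\kappa)$. Iterating Lemma 12, we obtain a rich interval $R_s$ for every finite sequence $s$ of ordinals below $\kappa$. These satisfy $R_{s\xi}\subseteq R_s$, and $R_{s\eta}$ lies entirely below $R_{s\xi}$ whenever $\xi<\eta$.

Write $\Lambda=\bigcup_n\Lambda_n$, where each $\Lambda_n$ is a reversed well-order. For $p\in\Lambda$, let $\beta_n(p)<\kappa$ be the order type of $\{q\in\Lambda_n\mid q>p\}$, read from the top down. Put
$$a_n(p)=\begin{cases}2\cdot\beta_n(p)+1,&\text{if }p\in\Lambda_n;\\ 2\cdot\beta_n(p),&\text{otherwise.}\end{cases}$$
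If $p<p'$, then $\beta_n(p)\ge\beta_n(p')$, strictly so when $p'\in\Lambda_n$. Hence $a_n(p)\ge a_n(p')$, strictly so when $p$ or $p'$ belongs to $\Lambda_n$.

Let $s(p)=(a_0(p),\dots,a_n(p))$, where $n$ is least with $p\in\Lambda_n$. For $p<p'$, the sequences $s(p)$ and $s(p')$ differ within their common length, and $s(p)$ has the larger entry at the first difference. So $R_{s(p)}$ lies entirely below $R_{s(p')}$. Mapping $p$ to the left endpoint of $R_{s(p)}$ embeds $\Lambda$ into $H$. ◀

Our main theorem now follows.

▶ **Theorem 14.** *Let $\mathcal K$ be a family of linear orders that is closed under isomorphism and suborders. The following are equivalent.*
1. *Every learnable class, over any $X$ and $Y$, is learned by an enumeration whose order is in $\mathcal K$.*
2. *Every learnable class of total $\{0,1\}$-valued functions, over any $X$, is learned by an enumeration whose order is in $\mathcal K$.*
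3. *$\mathcal K$ contains every layered order.*

**Proof.** Clearly (1) implies (2). Theorem 13 shows that (2) implies (3), and Theorem 6 shows that (3) implies (1). ◀

The classes of Theorem 13 live on large domains. We finish with a concrete class that already needs a dense order.

Let $Z=[0,1]$, and let $\mathcal A_{\mathrm c}$ consist of the sets whose intersection with each column is countable or co-countable in that column. As names we use the points of the Polish space $X=(\{0,1\}\times\mathbb R^{\mathbb Z})^{\mathbb N}$. The point $x=(b_n,s_n)_{n\in\mathbb N}$ names the set whose $n$th column is $\operatorname{range}(s_n)\cap[0,1]$ if $b_n=0$, and the complement of this set in $[0,1]$ if $b_n=1$. The map $(\alpha,x)\mapsto g_\alpha(x)$ is Borel.

We call a learner $h$ *Borel*, or *universally measurable*, iff each of the maps $(z_1,\dots,z_k,x)\mapsto h(z_1,\dots,z_k)(x)$ has that property.

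▶ **Theorem 15.** *The class $\mathcal S(\mathcal A_{\mathrm c})$ has a Borel learner. For every enumeration that learns it, the following hold.*
1. *The enumeration contains a copy of $\mathbb Q$.*
2. *No universally measurable learner coincides with the enumeration learner on all finite sequences from members of the class.*

**Proof.** To learn column $n$, predict $b_n$ until the first mistake. The target is then $g_{(n,r)}$ for an entry $r$ of the sequence $s_n$ of the argument just seen. Try these entries in turn, moving on after each mistake. Combine the columns as in Lemma 2(1). All these steps are Borel.

(1) Let the big sets be the uncountable members of $\mathcal A_{\mathrm c}$. We show that every rich interval $[l,u]$, with witnesses $V_i$, contains two disjoint rich intervals.

By (P3), for each $\alpha\in V_0$ there are a set $I_\alpha$ and a hypothesis $m(\alpha)$ such that $\Phi(\{\alpha\}\cup V_I)=m(\alpha)$ for all $I\subseteq I_\alpha$. The sets $\{\beta\in V_0\mid m(\beta)\preceq m(\alpha)\}$ form a chain and cover the uncountable set $V_0$, so they cannot all be finite. Choose $\alpha\in V_0$ and distinct $\alpha_0,\alpha_1,\ldots\in V_0$ with $m(\alpha_i)\preceq m(\alpha)$ for all $i$.

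Any countably many infinite sets have pairwise disjoint infinite subsets, so we can choose pairwise disjoint $J_i\subseteq I_{\alpha_i}$. The sets $\{\alpha_i\}\cup V_{J_i}$ show that $[l,m(\alpha)]$ is rich.

Next take disjoint $J,J'\subseteq I_\alpha$. The hypotheses $\Phi(V_J)$ and $\Phi(V_{J'})$ are at least $m(\alpha)$ by (P1) and are distinct by (P2). So we may assume $\Phi(V_J)\succ m(\alpha)$. The sets $V_i$ with $i\in J$ show that $[\Phi(V_J),u]$ is rich. The two new intervals are disjoint, and they lie in $[l,u]$ by $(*)$.

Applying this twice gives three disjoint rich subintervals. Select the left endpoint of the middle one, and repeat inside the outer two. The selected hypotheses form a copy of $\mathbb Q$.

(2) Suppose that such a learner exists. We use the familiar ergodicity argument against measurable 2-colorings of a shift. Give $[0,1]^{\mathbb Z}$ the product Lebesgue measure, and restrict attention to the conull set of sequences $r$ with distinct entries. The shift $(Tr)_i=r_{i+1}$ preserves the measure, and all its positive powers are ergodic.

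For $j\in\mathbb N$ and $b\in\mathbb Z$, let $x_{j,b}(r)$ be the name whose component $0$ is $(0,(r_{b+2^ji})_{i\in\mathbb Z})$ and whose other components are a fixed code for the empty set. For $k\in\mathbb N$ and $a\in\mathbb Z$, let $S_{k,a}(r)$ be the restriction of $g_{(0,r_a)}$ to the arguments $x_{j,b}(r)$ with $j\le k$ and $b\in\mathbb Z$.

This sample gives $x_{j,b}(r)$ the value $1$ iff $a\equiv b \pmod{2^j}$. So $S_{k,a}(r)$ depends on $a$ only modulo $2^k$, and $S_{k,a}(T^tr)=S_{k,a+t}(r)$. Let
$$E_k=\{r\mid \mu(S_{k,0}(r))=\mu(S_{k+1,0}(r))\}.$$
By Lemma 4(1), we have $r\in E_k$ iff $\mu(D)$ agrees with $S_{k+1,0}(r)$ for some finite $D\subseteq S_{k,0}(r)$. This is a countable combination of measurable conditions, so $E_k$ is measurable. It is invariant under $T^{2^{k+1}}$ and therefore has measure $0$ or $1$.

If both $r$ and $T^{2^k}r$ were in $E_k$, we would get
$$\mu(S_{k+1,0}(r))=\mu(S_{k,0}(r))=\mu(S_{k,2^k}(r))=\mu(S_{k+1,2^k}(r)).$$
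This is impossible, since the first and last samples give opposite values to $x_{k+1,0}(r)$. Hence every $E_k$ is null, and some $r$ lies in none of them. For this $r$, the samples $S_{k,0}(r)$ form an increasing chain inside $g_{(0,r_0)}$ along which $\mu$ changes at every step. This contradicts Lemma 4(2). ◀

▶ **Remark.** The Borel learner and the proof of (2) use no more choice than the axiom of dependent choices (DC). In Solovay's model [17], where every set of reals is Lebesgue measurable, $\mathcal S(\mathcal A_{\mathrm c})$ is therefore learnable but not learned by any enumeration. So, if an inaccessible cardinal is consistent, the form of Wiehagen's Thesis displayed in the introduction is provable in ZFC but not in ZF + DC.
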